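# Nonuniqueness and stripe formation in the rate-constrained optimal control of a class of nonlinear heat conduction models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a tracking problem for $u_t-(a(u)u_x)_x+b(u)u_x^2=f$ on an interval, with zero initial datum, $a(s)=1+O(s^{q+1})$ and $b(s)\sim\beta s^q$, where $q$ is odd and $\beta>0$. The target and the pointwise bounds on $f$ and $f_t$ have small size $\delta$. The problem is strictly convex when the Tikhonov parameter exceeds a multiple of $\delta^{2q+2}$. Below an explicit threshold of this order, which is positive for suitable targets, uniqueness fails at some nearby target. The threshold is exact for a class of targets whose linearized optimal control is a ramp. Below it, for nondegenerate targets, the rescaled optimal controls do not converge strongly to the linearized one. Far below it they form square-wave stripes, whose wavelength we compute.

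## 1. Introduction

Fix $T>0$ and a bounded open interval $I$, and write $Q=(0,T)\times I$ and $\Sigma=(0,T)\times\partial I$. This paper concerns the controlled equation

$$
\begin{cases}
u_t-(a(u)u_x)_x+b(u)u_x^2=f&\text{in }Q,\\
u=0&\text{on }\Sigma,\\
u(0,\cdot)=0&\text{in }I.
\end{cases}\tag{1.1}
$$

It models the heat treatment of a metal. The quadratic gradient term appears because the density depends on the temperature.

Optimality conditions for quasilinear parabolic control problems are developed in [3, 4]. Menezes and Límaco [11] treat (1.1) with small pointwise bounds on both $f$ and $f_t$. They prove that the optimal control is unique if the Tikhonov parameter exceeds a constant $k_0$, which they describe as conservative.

In [11] the bound on $f_t$ serves the well-posedness theory. It is also a physical constraint, since it limits how fast a heater can be turned up or down. We ask what this bound does to the optimizers. *For small data, do they behave like the optimizer of the linearized problem?*

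Ahmad Ali, Deckelnick and Hinze [1] prove uniqueness in semilinear elliptic problems when the adjoint state is small relative to a power of the Tikhonov parameter. Pighin [13] constructs targets with several optimal controls. Christof and Hafemeyer [5] obtain nonuniqueness for every non-affine, weakly continuous state map, for some desired state and desired control. These counterexamples come with no smallness of the data.

The closest phenomenon we know occurs in bilinear control. Mazari, Nadin and Privat [10] exploit a gradient term in the second variation to prove a bang-bang property, and they quantify the fragmentation of optimizers as the diffusivity vanishes. Here the diffusivity is fixed and it is the nonlinearity that vanishes.

Given $A,R>0$, $\lambda\ge0$, $z\in L^2(Q)$ and a small $\delta>0$, our problem is

$$
\min_{f\in\delta K}\ \tfrac12\|u(f)-\delta z\|_{L^2(Q)}^2+\tfrac\lambda2\|f\|_{L^2(Q)}^2,\tag{1.2}
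$$

where

$$
K=\{F\in H^1(0,T;L^2(I)):\ |F|\le A,\ |F_t|\le R\ \text{a.e.}\}.
$$

For suitable $A$ and $R$, the set $\delta K$ is the largest one allowed by hypothesis (A4) of [11].

Let $SF$ solve $y_t-y_{xx}=F$ with zero initial and boundary data. Let $F_0$ be the unique minimizer of $\|SF-z\|_{L^2(Q)}$ over $K$. Its state $U_0=SF_0$ and adjoint state $\varphi_0=S^*(U_0-z)$ are continuous on $\overline Q$. Put

$$
\alpha_+(x)=A-\max_tF_0(t,x),\qquad \alpha_-(x)=A+\min_tF_0(t,x),\qquad \alpha=\min(\alpha_+,\alpha_-).
$$

Thus $\omega=\{\alpha>0\}$ is the set of points where $F_0$ never reaches the amplitude bound. We use the following assumptions.

**(A1)** $a(s)=1+s^{q+1}\tilde a(s)>0$ and $b(s)=s^q\tilde b(s)$, where $q\geq 1$ is odd, $\tilde a,\tilde b\in C^2(\mathbb R)$ and $\beta:=\tilde b(0)>0$.

**(A2)** (Nondegenerate target) $\varphi_0\ne0$ a.e. in $Q$.

**(A3)** (Ramp target) $|I\setminus\omega|=0$, and $\int_0^t\varphi_0(\tau,x)\,d\tau>0$ for all $(t,x)\in Q$.

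Assumption (A1) is always in force. The other two are imposed only where stated. Note that (A2) holds whenever $U_0\ne z$ a.e., because $\varphi_{0,t}$ and $\varphi_{0,xx}$ vanish a.e. on $\{\varphi_0=0\}$.

**Example 1.** After a rescaling of $x$, the coefficients $a=a_0+a_1s^2$, $b=b_0s$ of [11], with $a_0,b_0>0$ and $a_1\ge0$, satisfy (A1) with $q=1$. The pair $a=1+s^p$, $b=s^q$, with $p$ even, $q$ odd and $p>q$, also satisfies it.

The results are expressed through

$$
\varepsilon=\delta^{q+1},\qquad \mu=\beta\varphi_0U_0^q,\qquad m(x)=\frac1T\int_0^T\mu(t,x)\,dt,\qquad \Lambda_c=\|m_+\|^2_{L^\infty(\omega)},
$$

where $m_+=\max(m,0)$ and $\Lambda_c=0$ if $|\omega|=0$. Targets with $\Lambda_c>0$ exist for all $A,R,T,I$ (Example 2). For small $\delta$ we prove the following.

- The problem is strictly convex for $\lambda\ge C\varepsilon^2$. If $\Lambda<\Lambda_c$ and $\lambda\le\Lambda\varepsilon^2$, some target within $O(\varepsilon)$ of $z$ has several optimal controls (Theorems 4.1 and 4.2).
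- Under (A3) the constant $\Lambda_c$ is exact. If $\Lambda>\Lambda_c$ and $\lambda\ge\Lambda\varepsilon^2$, uniqueness holds for all targets in a fixed neighbourhood of $z$ (Theorem 4.3).
- Under (A2), suppose that $\lambda/\varepsilon^2\to\Lambda<\infty$ as $\delta\to0$. The rescaled optimal controls converge strongly to $F_0$ if $\Lambda>\Lambda_c$, and they do not if $\Lambda<\Lambda_c$. If $\Lambda=0$, they form square-wave stripes on $\omega\cap\{m>0\}$, with an explicit wavelength of order $\sqrt\varepsilon$ (Theorem 5.2).

The rate bound is essential. If it is removed, and $a\equiv1$ and $z$ is bounded, then for small $\delta$ the optimal control is unique for every $\lambda\ge0$ (Theorem 4.4).

Section 2 treats the state equation and the linearized problem, and Section 3 expands the cost. Section 4 contains the uniqueness theory and Section 5 describes the optimal controls. Section 6 lists open questions. Two proofs are placed in appendices.

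We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$, and add a subscript $I$ for $L^2(I)$. A bar denotes the average over $(0,T)$. Asymptotic statements refer to an arbitrary sequence $\varepsilon\to0$. Constants $C$ do not depend on $\varepsilon$ or $\lambda$.

## 2. Well-posedness of the model and the linearized problem

With $u=\delta U$ and $f=\delta F$, equation (1.1) becomes

$$
U_t-U_{xx}+\varepsilon\mathcal N_\varepsilon(U)=F,\qquad \mathcal N_\varepsilon(U)=-(a_\varepsilon(U)U_x)_x+b_\varepsilon(U)U_x^2.\tag{2.1}
$$

Here $a_\varepsilon(s)=s^{q+1}\tilde a(\delta s)$ and $b_\varepsilon(s)=s^q\tilde b(\delta s)$ converge in $C^2_{\rm loc}$ as $\varepsilon\to0$.

Let $W_r$ be the space of functions $v$ with $v,v_t,v_x,v_{xx}\in L^r(Q)$ that vanish on $\Sigma$ and at $t=0$. Let $\widetilde W_2$ be the time-reversed version of $W_2$. We use three classical facts [8, Ch. IV, Theorem 9.1, and Ch. II, Lemma 3.3]:

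- $S:L^r(Q)\to W_r$ is an isomorphism for $r=2,4$, and so is $S^*:L^2(Q)\to\widetilde W_2$;
- $W_2$ and $\widetilde W_2$ embed compactly in $C(\overline Q)$;
- $\|v_x\|_\infty\le C\|v\|_{W_4}$.

For $y=Sh$, integration by parts gives

$$
\|y_{xx}\|\le\|h\|,\qquad \|y_x\|^2\le\|y\|\,\|h\|.\tag{2.2}
$$

**Lemma 2.1 (Well-posedness).** *For small $\varepsilon$ and every measurable $F$ with $|F|\le A$, equation (2.1) has a unique solution $U(F)\in W_2$, and $\|U(F)-SF\|_{W_4}\le C\varepsilon$. If also $|F+h|\le A$, then $\tilde y=U(F+h)-U(F)$ and $y=Sh$ satisfy*

$$
\|\tilde y-y\|_{W_2}\le C\varepsilon\|h\|,\qquad \|\tilde y-y\|\le C\varepsilon\|y\|.\tag{2.3}
$$

*Proof.* See Appendix A. ∎

We shall also perturb the target. Problem (1.2) with target $\delta z'$ is equivalent to minimizing

$$
J(F)=\tfrac12\|U(F)-z'\|^2+\tfrac\lambda2\|F\|^2
$$

over $K$. The objects $F_0$, $\varphi_0$, $m$, $\Lambda_c$ always refer to the fixed target $z$. By (2.3) and the compactness of $S$, the map $F\mapsto U(F)$ is weak-to-strong continuous in $L^2(Q)$. Hence optimal controls exist.

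Let $\mathcal K=\{g\in W^{1,\infty}(0,T):|g|\le A,\ |g'|\le R\}$, a compact subset of $C([0,T])$. A measurable $F$ belongs to $K$ exactly when $F(\cdot,x)\in\mathcal K$ for a.e. $x$. The control $F_0$ is characterized by

$$
(\varphi_0,F-F_0)\ge0\qquad\text{for all }F\in K.\tag{2.4}
$$

Using a countable dense subset of $\mathcal K$, we see that $F_0(\cdot,x)$ minimizes $g\mapsto\int_0^T\varphi_0(t,x)g(t)\,dt$ over $\mathcal K$ for a.e. $x$. On $\omega$ we may add small constants to it, so

$$
\overline{\varphi_0}=0\quad\text{a.e. on }\omega.\tag{2.5}
$$

**Lemma 2.2 (The pointwise problem).** *Let $\psi\in C([0,T])$, and consider the minimizers of $\int_0^T\psi g$ over $\mathcal K$.*

(a) *If $\psi\ne0$ a.e., any two minimizers differ by a constant.*

(b) *If a minimizer $g$ does not take both values $\pm A$, then $g'(t)=R$ for a.e. $t$ such that $\int_0^t\psi>0>\int_t^T\psi$.*

*Proof.* (a) Let $g$ be the midpoint of two minimizers $g_1,g_2$. Take a compact interval on which $|g|<A$, and let $E$ be its subset where $|g'|\le R-\eta$, with $\eta>0$.

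If $\xi$ is bounded, vanishes off $E$ and has integral zero, then $g+\tau\int_0^t\xi\in\mathcal K$ for small $|\tau|$. Therefore $t\mapsto\int_t^T\psi$ is a.e. constant on $E$. So $\psi=0$ a.e. on $E$, and $|E|=0$.

Thus $|g'|=R$ a.e. on $\{|g|<A\}$, which forces $g_1'=g_2'$ there. On $\{|g|=A\}$ we have $g_1=g_2$, so again $g_1'=g_2'$ a.e.

(b) Let $E$ be the set of such $t$ at which $g'\le R-\eta$. For small $\tau>0$, one of $g+\tau\int_0^t1_E$ and $g-\tau\int_t^T1_E$ belongs to $\mathcal K$. If $|E|>0$, both have a lower cost than $g$. ∎

Under (A3), identity (2.5) holds everywhere by continuity, and part (b) gives $F_{0,t}=R$. This explains the name "ramp target". It follows that $RT<2A$, so no element of $\mathcal K$ takes both values $\pm A$.

**Example 2 (Targets with $\Lambda_c>0$).** Let $g$ be piecewise linear with $|g|<A$ and $g(0)<0$. Let its slopes be $R,-R,R,\dots$, with interior break points $t_i$. If $RT<2A$, take $g=R(t-T/2)$.

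Let $\psi_1>0$ be the first Dirichlet eigenfunction of $I$. For $j\ge2$, put

$$
\nu(t)=t(T-t)^j\prod_i(t_i-t),\qquad \varphi_0=\nu'\psi_1,\qquad z=Sg+\varphi_{0,t}+\varphi_{0,xx}.
$$

Then $\varphi_0=S^*(Sg-z)$, and $(\varphi_0,F-g)=\int_Q\nu\psi_1(g'-F_t)\ge0$ for $F\in K$. Hence $F_0=g$, $\omega=I$, and (A2) holds. If $RT<2A$, then (A3) holds too.

Fix $x\in I$. We have $|U_0|\le At$, and $U_0(t,x)/t\to g(0)$ as $t\to0$. Substituting $t=T\tau/j$ and using dominated convergence, we get, as $j\to\infty$,

$$
\frac{(j/T)^{q+1}}{\nu'(0)}\int_0^T\nu'U_0^q\,dt\longrightarrow g(0)^q\int_0^\infty(1-\tau)\tau^qe^{-\tau}d\tau=-q\,q!\,g(0)^q>0.
$$

So $m(x)>0$ for large $j$. Since $m$ is continuous, $\Lambda_c>0$.

## 3. Expansion of the cost functional

For $F\in K$ and $U=U(F)$, the adjoint state $\varphi\in\widetilde W_2$ is defined by

$$
\varphi=S^*(U-z'-\varepsilon\mathcal M\varphi),\qquad
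\mathcal M\varphi=-a_\varepsilon(U)\varphi_{xx}-2(b_\varepsilon(U)U_x\varphi)_x+b_\varepsilon'(U)U_x^2\varphi.\tag{3.1}
$$

By Lemma 2.1, $\mathcal M:\widetilde W_2\to L^2(Q)$ is uniformly bounded. For small $\varepsilon$, a Neumann series therefore gives a unique $\varphi$, with $\|\varphi\|_{\widetilde W_2}\le C(1+\|z'\|)$.

As in [1], we write differences of the cost through the adjoint state and then interpolate. Set $[h]^2=\|Sh\|^2+\varepsilon^2\|h\|^2$. By (2.2), $\varepsilon\|(Sh)_x\|^2\le[h]^2$.

**Lemma 3.1 (Second-order expansion).** *Let $F,F+h\in K$ and $y=Sh$. Then*

$$
J(F+h)-J(F)=(\varphi+\lambda F,h)+\tfrac12\|y\|^2-\varepsilon\int_Q\varphi\,b_\varepsilon(U(F+h))\,y_x^2+\tfrac\lambda2\|h\|^2+o(1)[h]^2.\tag{3.2}
$$

*The factor $o(1)$ is uniform in $F$, $h$, $\lambda$ and in $z'$ in bounded subsets of $L^2(Q)$.*

*Proof.* Let $\tilde y$ be as in Lemma 2.1, and let $\mathcal R=\mathcal N_\varepsilon(U+\tilde y)-\mathcal N_\varepsilon(U)-\mathcal N_\varepsilon'(U)\tilde y$. The operator $\mathcal M$ is the adjoint of $\mathcal N'_\varepsilon(U)$, so $(U-z',\tilde y)=(\varphi,h-\varepsilon\mathcal R)$. Hence

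$$
J(F+h)-J(F)=(\varphi+\lambda F,h)+\tfrac12\|\tilde y\|^2+\tfrac\lambda2\|h\|^2-\varepsilon(\varphi,\mathcal R).
$$

The diffusion part of $\mathcal N_\varepsilon(U)$ is $-\partial_x^2\int_0^Ua_\varepsilon$. Moving these two derivatives onto $\varphi$, we find

$$
\Big|(\varphi,\mathcal R)-\int_Q\varphi\,b_\varepsilon(U+\tilde y)\tilde y_x^2\Big|
\le C\int_Q\big(|\varphi_{xx}|\tilde y^2+|\tilde y\tilde y_x|+\tilde y^2\big)
\le C\big(\|\tilde y\|_\infty+\|\tilde y_x\|\big)\|\tilde y\|.
$$

By compactness, $\|\tilde y\|_\infty+\|\tilde y_x\|\le\eta\|\tilde y\|_{W_2}+C_\eta\|\tilde y\|$ for every $\eta>0$. After multiplication by $\varepsilon$, the error is therefore $o(1)[h]^2$.

Finally, (2.3) gives $\|\tilde y-y\|^2+\varepsilon\|(\tilde y-y)_x\|^2\le C\varepsilon^2[h]^2$. So we may replace $\tilde y$ by $y$. ∎

In particular, an optimal $F$ satisfies $(\varphi+\lambda F,h)\ge0$ whenever $F+h\in K$. We introduce the quadratic form

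$$
\mathcal Q(h)=\tfrac12\|y\|^2-\varepsilon\int_Q\mu\,y_x^2+\tfrac\lambda2\|h\|^2,\qquad y=Sh.
$$

**Corollary 3.2 (Expansion at $F_0$).** *Let $\lambda=O(\varepsilon^2)$ and $z'\to z$ in $L^2(Q)$.*

(a) *Optimal controls converge weakly to $F_0$. Their states and adjoint states converge uniformly to $U_0$ and $\varphi_0$.*

(b) *There is a fixed $\ell\in L^2(Q)$ with the following property. If $z'=z+\varepsilon\zeta$ with $\|\zeta\|=O(1)$, and if $F_0+h\in K$ with $h\rightharpoonup0$, then $y=Sh$ satisfies*

$$
J(F_0+h)-J(F_0)=(\varphi_0,h)+\varepsilon(\ell-\zeta,y)+\mathcal Q(h)+o(\varepsilon^2+\|y\|^2).\tag{3.3}
$$

*Proof.* (a) The functional $J$ converges to $\frac12\|SF-z\|^2$ uniformly on $K$, so every weak limit of optimal controls is $F_0$. The rest follows from Lemma 2.1, (3.1) and the compact embeddings.

(b) At $F=F_0$, equation (3.1) gives $\varphi-\varphi_0=\varepsilon S^*(\ell_\varepsilon-\zeta)$, where $\ell_\varepsilon=-S\mathcal N_\varepsilon(U)-\mathcal M\varphi$. Since $U\to U_0$ in $W_4$ and $\varphi\to\varphi_0$ in $\widetilde W_2$, the functions $\ell_\varepsilon$ converge in $L^2(Q)$ to a limit $\ell$ independent of $\zeta$.

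Also $\lambda(F_0,h)=o(\varepsilon^2)$, and $\varphi\,b_\varepsilon(U(F_0+h))\to\mu$ uniformly. Insert these facts in (3.2). ∎

Put $C_0=1+\|\ell\|+\|\mu\|_\infty\operatorname{diam}_{L^2}K$. By (2.2) and (2.4), the expansion (3.3) implies

$$
J(F_0+h)-J(F_0)\ge\tfrac14\|y\|^2-C_0\varepsilon\|y\|-\varepsilon(\zeta,y)+o(\varepsilon^2).\tag{3.4}
$$

Our competitors will be time-independent perturbations, which do not affect the rate bound. For $w\in H^2(I)\cap H^1_0(I)$, let $Hw$ solve the homogeneous Dirichlet heat equation with initial datum $w$. The eigenfunction expansion shows that $H$ extends to a compact operator from $L^2(I)$ to $L^2(Q)$, and that

$$
S(-w'')=w-Hw,\qquad \|w-Hw\|^2\le T\|w\|_I^2,\qquad \|(Hw)_x\|^2\le\tfrac12\|w\|_I^2.\tag{3.5}
$$

We build $w$ on *cells* $(x,x+N\sqrt\varepsilon)$, where $N\ge1$ is fixed. A statement holds *for most $x$* if it holds outside a set of measure $o(1)$, with its $o(1)$ terms uniform in $x$. Functions on $I$ are extended by zero. We record three elementary facts.

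**(F1)** If $\phi_\varepsilon\to\phi$ in $L^2(I)$, then for most $x$ the cell lies in $I$ and $\phi_\varepsilon(x+\sqrt\varepsilon\,\cdot)=\phi(x)+o(1)$ in $L^2(0,N)$. This follows from the continuity of translations and Chebyshev's inequality.

**(F2)** A subset of $I$ of measure $\kappa$ contains at least $\kappa/(2N\sqrt\varepsilon)$ points with disjoint cells. Indeed, a maximal $N\sqrt\varepsilon$-separated subset will do.

**(F3)** Given $M,\eta>0$, there is $L\ge1$ such that any two pairs (value, slope) bounded by $M$ are joined, on an interval of length $L$, by a cubic $V$ with $|V''|\le\eta/2$.

**Lemma 3.3 (Correction of two moments).** *Fix $N\ge1$ and $\eta>0$. There are $C,\gamma_0>0$ with the following property. Let $k^-\le-\eta$ and $k^+\ge\eta$ be constants, and let $g^-\le g^+$ be measurable functions with*

$$
\int_0^N\big(|g^--k^-|+|g^+-k^+|\big)\le\gamma\le\gamma_0.
$$

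*Let $g$ be measurable, with $k^-\le g\le k^+$ on $(0,N)$ and $|g|\le\eta/2$ on $(0,1)$. Let $\xi\in\mathbb R^2$ with $|\xi|\le\gamma$. Then there is $\hat g$ such that*

$$
g^-\le\hat g\le g^+,\qquad \int_0^N(\hat g-g)\,(1,s)\,ds=\xi,\qquad \|\hat g-g\|_{L^1}\le C\gamma.
$$

*Proof.* Truncate $g$ to $[g^-,g^+]$. This changes it by at most $\gamma$ in $L^1$. It leaves $g$ unchanged on

$$
E=\{s\in(0,1):g^-\le-\tfrac34\eta,\ g^+\ge\tfrac34\eta\},
$$

and $|E|\ge1-4\gamma/\eta$. For small $\gamma_0$, the Gram matrix of $1$ and $s$ on $E$ is uniformly invertible. We can thus adjust both moments by adding $(\theta_0+\theta_1s)1_E$, with $|\theta_0|+|\theta_1|\le C\gamma\le\eta/4$. ∎

## 4. Optimal control problem: uniqueness theory

We first give a sufficient condition that holds for every target.

**Theorem 4.1 (Strict convexity).** *For each $M$ there are $C_M,\delta_0>0$ such that $J$ is strictly convex on $K$ whenever $\|z'\|\le M$, $\delta<\delta_0$ and $\lambda\ge C_M\varepsilon^2$.*

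*Proof.* By (3.2) and (2.2), for small $\varepsilon$,

$$
J(F+h)-J(F)-(\varphi+\lambda F,h)\ge\tfrac14\|y\|^2-C\varepsilon\|y\|\|h\|+\big(\tfrac\lambda2-\varepsilon^2\big)\|h\|^2.
$$

If $\lambda/\varepsilon^2$ is large enough, the right-hand side is positive for all $h\neq0$. ∎

The next theorem, together with Example 2, shows that the order $\varepsilon^2$ cannot be improved.

**Theorem 4.2 (Nonuniqueness).** *Let $z\in L^2(Q)$ and $0\le\Lambda<\Lambda_c$. There are $C,\delta_0>0$ such that, for every $\delta<\delta_0$ and $\lambda\in[0,\Lambda\varepsilon^2]$, some target $z'$ with*

$$
\|z'-z\|\le C\varepsilon,\qquad \|z'-z\|_{W_4}\le C
$$

*has at least two optimal controls. In particular, $z'-z\to0$ uniformly as $\delta\to0$.*

*Proof.* *Step 1: Oscillation lowers the cost.* Choose $\eta>0$ and $m_1>\sqrt\Lambda$ so that $B=\{\alpha\ge\eta,\ m\ge m_1\}$ has positive measure. For $V=\eta m_1\cos(s/\sqrt{m_1})$, the expression

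$$
\tfrac12V^2-m_1V'^2+\tfrac\Lambda2V''^2
$$

has mean $-\frac14\eta^2(m_1^2-\Lambda)<0$. Attach cubics from (F3) to a long piece of this cosine. We obtain $N$ and $V\in H^2_0(0,N)$ for which the expression has negative integral, with $|V''|\le\eta$ everywhere and $|V''|\le\eta/2$ on $(0,1)$.

For most $x\in B$, Lemma 3.3 applies to $g=V''$, with $g^\pm=\pm\eta1_B(x+\sqrt\varepsilon\,\cdot)$, $k^\pm=\pm\eta$ and $\xi=0$. It gives $V^x\in H^2_0(0,N)$ with $V^x=V+o(1)$ in $H^2$ and $|(V^x)''|\le\eta1_B(x+\sqrt\varepsilon\,\cdot)$.

Choose such points with disjoint cells by (F2). Let $w=\varepsilon V^x((\cdot-x)/\sqrt\varepsilon)$ on each chosen cell, and $w=0$ elsewhere. Then $F_0\pm w''\in K$, $\|w\|_I=O(\varepsilon)$, $\|w'\|_I=O(\sqrt\varepsilon)$ and $w''\rightharpoonup0$. By (3.5), there is $\kappa>0$ such that, for small $\varepsilon$,

$$
\mathcal Q(\pm w'')\le T\int_I\Big(\tfrac12w^2-\varepsilon mw'^2+\tfrac{\Lambda\varepsilon^2}2w''^2\Big)+o(\varepsilon^2)\le-\kappa\varepsilon^2.
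$$

Now average (3.3) over $h=\pm w''$. The linear terms cancel. For targets $z'=z+\varepsilon\zeta$ with $\|\zeta\|\le C_0$, we get

$$
\min_KJ\le J(F_0)-\kappa\varepsilon^2+o(\varepsilon^2).\tag{4.1}
$$

*Step 2: A target that opposes its own optimizer.* We adapt the fixed point argument from the theory of Chebyshev sets [7, 14]. Put $\theta=\kappa/(2C_0)$ and $C_K=\sup_{F\in K}\|S(F-F_0)\|_{W_4}$. The set

$$
\mathcal B=\{\zeta\in W_4:\ \|\zeta\|\le C_0,\ \theta\varepsilon\|\zeta\|_{W_4}\le C_0C_K\}
$$

is convex and compact in $L^2(Q)$.

Suppose that, along a sequence $\varepsilon\to0$ with $\lambda\le\Lambda\varepsilon^2$, every target $z+\varepsilon\zeta$ with $\zeta\in\mathcal B$ has a unique optimal control $F(\zeta)$. Weak limits of optimal controls are optimal, so $y(\zeta)=S(F(\zeta)-F_0)$ depends continuously on $\zeta$. Schauder's theorem gives $\zeta\in\mathcal B$ such that

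$$
\zeta=-\frac{C_0\,y(\zeta)}{\max\{\|y(\zeta)\|,\theta\varepsilon\}}.
$$

For this target, $-(\zeta,y)\ge C_0(\|y\|-\theta\varepsilon)$. By Corollary 3.2(a) we may use (3.4), which gives

$$
\min_KJ\ge J(F_0)-\tfrac\kappa2\varepsilon^2+o(\varepsilon^2).
$$

This contradicts (4.1). ∎

**Theorem 4.3 (Exactness of the threshold).** *Assume (A3), and let $\Lambda>\Lambda_c$. There is $\delta_0>0$ such that the optimal control is unique whenever $\delta<\delta_0$, $\|z'-z\|<\delta_0$ and $\lambda\ge\Lambda\varepsilon^2$.*

*Proof.* Suppose that there are distinct optimal controls $F$ and $F+h$ along a sequence with $\varepsilon\to0$, $z'\to z$ and $\lambda\ge\Lambda\varepsilon^2$. Theorem 4.1 gives $\lambda=O(\varepsilon^2)$. By (3.2), the variational inequality and Corollary 3.2(a),

$$
\mathcal Q(h)\le o(1)[h]^2.\tag{4.2}
$$

*Step 1: The difference is time-independent in the interior.* Choose $m_1$ with $\max m=\sqrt{\Lambda_c}<m_1<\sqrt\Lambda$. The continuous function $\mu$ vanishes on all of $\partial Q$. Hence there is a rectangle $Q'=(t_1,t_2)\times I'\Subset Q$ such that $\mu\le m_1$ outside $Q'$ and the average $\hat\mu(x)$ of $\mu(\cdot,x)$ over $(t_1,t_2)$ is at most $m_1$. Fix a rectangle $Q''$ with $Q'\Subset Q''\Subset Q$.

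The function $\psi=\varphi+\lambda F$ converges uniformly to $\varphi_0$. By (A3) and (2.5), we have $\int_0^t\psi>0>\int_t^T\psi$ on $Q''$ for small $\varepsilon$. Localize the variational inequality in $x$ and apply Lemma 2.2(b). This gives $F_t=R$ on $Q''$. The same holds for $F+h$, so $h_t=0$ on $Q''$.

*Step 2: Averaging in time.* This property and (4.2) are homogeneous in $h$, so we normalize $\|h\|=1$. Then (4.2) and (2.2) give $\|y\|=O(\varepsilon)$ and $\|y_x\|^2=O(\varepsilon)$.

The function $y_t$ solves the homogeneous heat equation in $Q''$. By hypoellipticity and the closed graph theorem,

$$
\|y_{tx}\|_{L^\infty(Q')}\le C\|y_t\|_{H^{-1}(Q'')}\le C\|y\|\le C\varepsilon.
$$

On $Q'$, therefore, $y_x$ is within $O(\varepsilon)$ of a function of $x$ alone. It follows that $\int_{Q'}(\mu-\hat\mu)y_x^2=O(\varepsilon^{3/2})$. Consequently

$$
\int_Q\mu y_x^2\le m_1\|y_x\|^2+o(\varepsilon)\le m_1\|y\|+o(\varepsilon),
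$$

and

$$
\mathcal Q(h)\ge\tfrac12\|y\|^2-\varepsilon m_1\|y\|+\tfrac12\Lambda\varepsilon^2+o(\varepsilon^2)\ge\tfrac12(\Lambda-m_1^2)\varepsilon^2+o(\varepsilon^2).
$$

Since $[h]^2=O(\varepsilon^2)$, this contradicts (4.2). ∎

For comparison, we now remove the rate bound.

**Theorem 4.4 (Amplitude bound alone).** *Let $a\equiv1$ and $\|z\|_\infty\le M$, and replace $\delta K$ in (1.2) by $\{|f|\le\delta A\}$. There is $\delta_0=\delta_0(M)>0$ such that the optimal control is unique for all $\delta<\delta_0$ and all $\lambda\ge0$.*

*Proof.* We use the classical Cole–Hopf substitution. Put $\rho(s)=\exp(-\int_0^sb)$ and $v=\int_0^u\rho$. The equation becomes $v_t-v_{xx}=\rho f$. Regarding $u$ and $\rho$ as functions of $v$, we have

$$
\rho_{vv}=-\frac{b'}\rho,\qquad(\rho^2)_{vv}=2(b^2-b'),\qquad \big(\tfrac12(u-\delta z)^2\big)_{vv}=\frac{1+(u-\delta z)b}{\rho^2}.
$$

By (A1), there is $s_0>0$ such that $b'\ge b^2$ and $1+(u-\delta z)b>0$ for $|u|\le s_0$ and $\delta\le1$. For small $\delta$, all states satisfy $|u|\le s_0$.

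The states thus correspond bijectively to the functions $v\in W_4$ with $|u(v)|\le s_0$ and $|v_t-v_{xx}|\le\delta A\rho$. These form a convex set, because $\rho$ is concave in $v$. The tracking term is strictly convex in $v$. The term $f^2=(v_t-v_{xx})^2/\rho^2$ is convex, because $\rho^2$ is concave and $(\xi,r)\mapsto\xi^2/r$ is convex and nonincreasing in $r>0$. ∎

## 5. Characterization of optimal controls

The pattern formed below the threshold is selected by a problem on the line. Given numbers $m,\alpha_+,\alpha_->0$, put

$$
\vartheta=\frac{\alpha_+\alpha_-}{(\alpha_++\alpha_-)^2},\qquad p_*=\sqrt{\frac{60\,m}{1+2\vartheta}}.\tag{5.1}
$$

Let $\chi$ be the $p_*$-periodic square wave of mean zero that equals $\alpha_+$ on one interval of each period and $-\alpha_-$ on the rest. Let $P_*$ be the periodic function of mean zero with $-P_*''=\chi$, and let $e_*$ be the mean of $\frac12P_*^2-mP_*'^2$. For a fixed window length $n>0$, set

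$$
D(g)=\min_{\tau\in\mathbb R}\int_0^n|g(s)-\chi(s+\tau)|\,ds.
$$

**Lemma 5.1 (Rigidity of the square wave).** *Fix $n,M,C_1$, and let $(m,\alpha_+,\alpha_-)$ range over a compact subset of $(0,\infty)^3$. There is a function $\varpi(N)$, tending to zero as $N\to\infty$, with the following property. Suppose that $V\in W^{2,\infty}(0,N)$ satisfies $-\alpha_-\le-V''\le\alpha_+$, that $|V|,|V'|\le M$ at both endpoints, and that*

$$
\int_0^N\big(\tfrac12V^2-mV'^2\big)\le Ne_*+C_1.
$$

*Then*

$$
\frac1N\int_0^{N-n}D\big(-V''(s+\cdot)\big)\,ds\le\varpi(N).
$$

*Proof.* See Appendix B. ∎

For $x\in\omega\cap\{m>0\}$, we write $\chi^x$ and $D^x$ for these objects with the parameters $m(x),\alpha_\pm(x)$.

**Theorem 5.2 (Formation of stripes).** *Assume (A2). Let $\varepsilon\to0$ and $\lambda/\varepsilon^2\to\Lambda\in[0,\infty)$. Let $F_\varepsilon$ be any optimal controls for the target $z$, and put $c_\varepsilon=\overline{F_\varepsilon-F_0}$. Then $c_\varepsilon\rightharpoonup0$, and*

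$$
F_\varepsilon(t,x)=F_0(t,x)+c_\varepsilon(x)+o(1)\quad\text{in }L^2(Q).
$$

*Moreover:*

(a) *$c_\varepsilon\to0$ in $L^2(I\setminus\omega)$. If $\Lambda>0$, then also $c_\varepsilon\to0$ in $L^2(\{m<\sqrt\Lambda\})$.*

(b) *For every measurable $B\subset\omega\cap\{m>\sqrt\Lambda\}$,*

$$
\liminf\int_Bc_\varepsilon^2\ge\frac12\int_B\alpha^2.
$$

(c) *If $\Lambda=0$, then for every $n>0$,*

$$
\int_{\omega\cap\{m>0\}}\ \min_{\tau\in\mathbb R}\int_0^n\big|c_\varepsilon(x+\sqrt\varepsilon\,s)-\chi^x(s+\tau)\big|\,ds\,dx\longrightarrow0.
$$

*In particular, $\|F_\varepsilon-F_0\|\to0$ if $\Lambda>\Lambda_c$, while $\liminf\|F_\varepsilon-F_0\|>0$ if $\Lambda<\Lambda_c$.*

Describing minimizers by their blow-ups at most points follows Müller [12] and Alberti and Müller [2]. The limit energy below is a constrained relative of the functionals studied by Leizarowitz and Mizel [9].

*Proof.* It suffices to prove the assertions along a subsequence of any given subsequence. Put $h=F_\varepsilon-F_0$ and $y=Sh$. Corollary 3.2 and (3.4) show that $h\rightharpoonup0$, that $y\to0$ uniformly, and that $\|y\|=O(\varepsilon)$.

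*Step 1: Only the time average oscillates.* The functions $x\mapsto\int_0^T\varphi_0h\,dt$ are nonnegative, and their integrals $(\varphi_0,h)$ tend to zero. We may assume that they tend to zero a.e.

For a.e. $x$, every limit point of $F_\varepsilon(\cdot,x)$ in $\mathcal K$ is then a minimizer of the pointwise problem. By Lemma 2.2(a), it differs from $F_0(\cdot,x)$ by a constant. Hence $\max_t|h-c_\varepsilon|\to0$ a.e. and in $L^2(I)$.

The set of $c\in\mathbb R$ with $F_\varepsilon(\cdot,x)-c_\varepsilon(x)+c\in\mathcal K$ is an interval $[c^-_\varepsilon(x),c^+_\varepsilon(x)]$ containing $c_\varepsilon(x)$. By the above, $c^\pm_\varepsilon\to\pm\alpha_\pm$ in $L^2(I)$.

On $\{\alpha_+=0\}$, the positive part of $c_\varepsilon$ therefore tends to zero. Since $c_\varepsilon$ is bounded and $c_\varepsilon\rightharpoonup0$, it converges strongly there. The set $\{\alpha_-=0\}$ is treated in the same way. This proves the first part of (a).

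Off $\omega$, we now redefine $c_\varepsilon^\pm=c_\varepsilon$. Then $c_\varepsilon^\pm\to\pm\alpha_\pm1_\omega$ in $L^2(I)$.

*Step 2: Reduction to a functional on $I$.* Let $Y=\bar y$. Averaging the heat equation gives $-Y''=c_\varepsilon-y(T)/T$. So $Y''+c_\varepsilon\to0$ uniformly, $\|Y\|_I=O(\varepsilon)$ and $\|Y'\|_I=O(\sqrt\varepsilon)$. Testing the equation with $y_t$ gives

$$
\|y_t\|^2\le(h,y_t)=(h(T),y(T))_I-(h_t,y)\to0.
$$

Thus $(y-Y)_{xx}=y_t-(h-c_\varepsilon)-y(T)/T\to0$ in $L^2(Q)$, and

$$
\|(y-Y)_x\|^2\le\|y-Y\|\,\|(y-Y)_{xx}\|=o(\varepsilon).\tag{5.2}
$$

Since $H^*$ is compact, we may assume that $\sigma_\varepsilon=T^{-1}H^*(y/\varepsilon+\ell)-\bar\ell$ converges in $L^2(I)$ to some $\sigma$. Define

$$
\mathcal E(Y)=\int_I\Big(\tfrac12(Y-\varepsilon\sigma)^2-\varepsilon mY'^2+\tfrac{\Lambda\varepsilon^2}2Y''^2\Big).
$$

**CLAIM 1.** *If $w\in H^2(I)\cap H_0^1(I)$ satisfies $\|w\|_I=O(\varepsilon)$ and $c^-_\varepsilon\le c_\varepsilon-w''\le c_\varepsilon^+$, then $\mathcal E(Y+w)\ge\mathcal E(Y)+o(\varepsilon^2)$.*

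Indeed, $F_\varepsilon-w''\in K$ and $w''\rightharpoonup0$. Since $w''=0$ off $\omega$, (2.5) gives $(\varphi_0,w'')=0$. Optimality and (3.3) yield

$$
0\le\varepsilon(\ell,w-Hw)+\mathcal Q(h-w'')-\mathcal Q(h)+o(\varepsilon^2).
$$

By (3.5), the term in $\ell$ and the first term of $\mathcal Q$ together contribute

$$
(y+\varepsilon\ell,w-Hw)+\tfrac12\|w-Hw\|^2\le T(Y-\varepsilon\sigma_\varepsilon,w)_I+\tfrac T2\|w\|_I^2.
$$

In the gradient term, (3.5) and (5.2) allow us to drop $(Hw)_x$ and to replace $y_x$ by $Y'$. In the Tikhonov term we may replace $h$ by $-Y''$ and $\lambda$ by $\Lambda\varepsilon^2$. Each change costs $o(\varepsilon^2)$. Integrating in time proves the claim.

*Step 3: Almost minimality on cells.* Fix $\eta,M>0$ and a large $N$. Define

$$
V^x(s)=\frac{Y(x+\sqrt\varepsilon s)}\varepsilon-\sigma(x),\qquad
\mathcal C^x(V)=\int_0^N\Big(\tfrac12V^2-m(x)V'^2+\tfrac\Lambda2V''^2\Big).
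$$

Let $G$ be the set of $x\in\{\alpha\ge\eta\}$ whose cell lies in $I$ and for which $|V^x|,|(V^x)'|\le M$ at $s=0$ and $s=N$. By Chebyshev's inequality,

$$
|\{\alpha\ge\eta\}\setminus G|\le CM^{-2}+o(1),\tag{5.3}
$$

with $C$ independent of $\eta$, $M$ and $N$.

**CLAIM 2.** *Let $P^x$ be periodic functions with uniformly bounded periods and $W^{2,\infty}$ norms, such that $-\alpha_-(x)\le-(P^x)''\le\alpha_+(x)$. Let $e(x)$ be the mean of the integrand of $\mathcal C^x$ at $P^x$. There is $C_1$, independent of $N$, such that for large $N$*

$$
\mathcal C^x(V^x)\le Ne(x)+C_1\qquad\text{for most }x\in G.\tag{5.4}
$$

By (F3), there is a function $\tilde V$ that has the same endpoint values and slopes as $V^x$, equals $P^x$ on $(L,N-L)$, and is cubic with $|\tilde V''|\le\eta/2$ on the two end pieces. It satisfies $\mathcal C^x(\tilde V)\le Ne(x)+C_1-1$, with $L$ and $C_1$ independent of $N$.

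The two moments of $-\tilde V''$ equal those of $-(V^x)''=c_\varepsilon(x+\sqrt\varepsilon\,\cdot)+o(1)$. For most $x\in G$, (F1) and Lemma 3.3 give a function $\hat g=-\tilde V''+o(1)$ in $L^2(0,N)$. It lies between the bounds $c^\pm_\varepsilon(x+\sqrt\varepsilon\,\cdot)$ and has exactly the moments of $c_\varepsilon(x+\sqrt\varepsilon\,\cdot)$.

Hence there is $Z\in H^2_0(0,N)$ with $-Z''=\hat g-c_\varepsilon(x+\sqrt\varepsilon\,\cdot)$, and $V^x+Z=\tilde V+o(1)$ in $H^2$. For fixed $\eta,M,N$, both $V^x$ and $Z$ are uniformly bounded in $W^{2,\infty}$. Apply (F1) to $\sigma$ and use the continuity of $m$. For most $x\in G$, adding $\varepsilon Z((\cdot-x)/\sqrt\varepsilon)$ to $Y$ then changes $\mathcal E$ by

$$
\varepsilon^{5/2}\big(\mathcal C^x(\tilde V)-\mathcal C^x(V^x)+o(1)\big).
$$

Where (5.4) fails, this is at most $-\frac12\varepsilon^{5/2}$.

Suppose that it fails, along a subsequence, on sets whose measure is bounded below. By (F2) we can make this change on at least $c\,\varepsilon^{-1/2}$ disjoint cells, for some $c>0$. The resulting $w$ satisfies the hypotheses of Claim 1 and lowers $\mathcal E$ by at least $c\,\varepsilon^2/2$. This contradiction proves Claim 2.

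*Step 4: Proof of (a) and (b).* For constant $k$ we have the identity

$$
\tfrac12V^2-kV'^2+\tfrac\Lambda2V''^2=\tfrac12(V+kV'')^2+\tfrac12(\Lambda-k^2)V''^2-k(VV')'.
$$

Take $k=m_+(x)$. For $x\in G$ it gives

$$
\mathcal C^x(V^x)\ge\tfrac12\big(\Lambda-m_+(x)^2\big)\int_0^Nc_\varepsilon(x+\sqrt\varepsilon s)^2ds-CM^2+o(1).
$$

Where $\Lambda-m_+^2\ge\eta$, use Claim 2 with $P^x=0$. Where $m_+^2-\Lambda\ge\eta$, use it with $P^x=\alpha m\cos(s/\sqrt m)$, for which $e=-\frac14\alpha^2(m^2-\Lambda)$. For most $x\in G$ in these two sets we obtain, respectively,

$$
\frac1N\int_0^Nc_\varepsilon(x+\sqrt\varepsilon s)^2ds\le\frac{C(M,\eta)}N,\qquad
\frac1N\int_0^Nc_\varepsilon(x+\sqrt\varepsilon s)^2ds\ge\frac{\alpha(x)^2}2-\frac{C(M,\eta)}N.
$$

For a fixed measurable set $B$ and uniformly bounded functions $d_\varepsilon$, continuity of translations of $1_B$ gives

$$
\int_Bd_\varepsilon(x+\sqrt\varepsilon s)\,dx=\int_Bd_\varepsilon\,dx+o(1),\qquad\text{uniformly for }0\le s\le N.\tag{5.5}
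$$

Integrate the two inequalities in $x$, using (5.3) and (5.5). Then let $\varepsilon\to0$, $N\to\infty$, $M\to\infty$ and $\eta\to0$, in this order. This proves (a) and (b).

*Step 5: Proof of (c).* Let $B=\{\alpha\ge\eta,\ m\ge\eta\}$. On $B$, use Claim 2 with $P^x$ equal to the function $P_*$ for the parameters at $x$.

Keep the value and slope of $V^x$ at $0$, and truncate $-(V^x)''$ to $[-\alpha_-(x),\alpha_+(x)]$. For most $x\in B$, this changes $V^x$ by $o(1)$ in $H^2(0,N)$. So, for most $x\in G\cap B$, Lemma 5.1 applies to the modified function, with constants $M+1$ and $C_1+1$.

Put $d_\varepsilon(x)=D^x(c_\varepsilon(x+\sqrt\varepsilon\,\cdot))$ on $B$, and $d_\varepsilon=0$ elsewhere. On compact sets of parameters, $D(g)$ is uniformly continuous in the parameters, uniformly in $g$. By (F1), the conclusion of Lemma 5.1 therefore becomes

$$
\frac1N\int_0^{N-n}d_\varepsilon(x+\sqrt\varepsilon s)\,ds\le\varpi(N)+o(1)\qquad\text{for most }x\in G\cap B.
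$$

Integrate over $B$, use (5.3) and (5.5), and take the limits as in Step 4. ∎

**Remark 5.3 (Interpretation).** For a ramp target and $\lambda=o(\varepsilon^2)$, the optimal source on $\{m>0\}$ alternates between the highest and the lowest admissible ramp. The local period is $p_*(x)\,\delta^{(q+1)/2}$, and $p_*=\sqrt{40m}$ where $\alpha_+=\alpha_-$.

The stripes raise $u_x^2$, so that $-b(u)u_x^2$ acts as an additional source. This source is not subject to the rate bound, and $m$ measures its benefit. The effect is of order one in the rescaled control, although the states satisfy $\|U(F_\varepsilon)-U_0\|=O(\varepsilon)$.

## 6. Conclusions and future perspectives

With a rate bound, small data do not make (1.2) behave like its linearization. Under (A1), a Tikhonov parameter of order $\delta^{2q+2}$ is sufficient for uniqueness and, near suitable targets, necessary. For nondegenerate targets, $\Lambda_c$ separates strong convergence from oscillation. By Theorem 5.2(b), the onset of oscillation is discontinuous.

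Several questions remain. We proved that $\Lambda_c$ is the exact threshold for uniqueness only under (A3), and we identified the pattern only for $\Lambda=0$. The critical case $\Lambda=\Lambda_c$ is open.

Assumption (A1) requires $a-1$ to vanish to order $q+1$. Without it, the state can receive a correction larger than the stripes, and the expansion at $F_0$ would have to be replaced. In higher dimensions, one would also have to decide whether stripes are better than other patterns.

## Appendix A. Detailed proof of Lemma 2.1

Write $\mathcal N_\varepsilon(U)=-a_\varepsilon(U)U_{xx}+(b_\varepsilon-a_\varepsilon')(U)U_x^2$. As a map from $W_4$ to $L^4(Q)$, it is bounded and Lipschitz on bounded sets, uniformly in small $\varepsilon$. So $U\mapsto SF-\varepsilon S\mathcal N_\varepsilon(U)$ is a contraction of the unit ball centred at $SF$. This gives existence and the $W_4$ estimate.

Any solution in $W_2$ is bounded, and its gradient lies in $L^2(0,T;L^\infty(I))$. Let $U_1,U_2$ be two such solutions, and test the difference of their equations with $U_1-U_2$. Since $a$ is bounded below on compact sets,

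$$
\frac d{dt}\|U_1-U_2\|_I^2\le C\big(\|U_{1,x}\|^2_{L^\infty(I)}+\|U_{2,x}\|_{L^\infty(I)}^2\big)\|U_1-U_2\|_I^2.
$$

Gronwall's lemma gives uniqueness.

Now put $U=U(F)$, $\tilde U=U(F+h)$ and $\Delta=\mathcal N_\varepsilon(\tilde U)-\mathcal N_\varepsilon(U)$. Then $\tilde y-y=-\varepsilon S\Delta$.

**ESTIMATE I.** The $W_4$ bounds give

$$
\|\Delta\|\le C\big(\|\tilde y_{xx}\|+\|\tilde y_x\|+\|\tilde y\|_\infty\big)\le C\|\tilde y\|_{W_2}.
$$

Hence $\|\tilde y-y\|_{W_2}\le C\varepsilon\|\tilde y\|_{W_2}$. For small $\varepsilon$, the first inequality in (2.3) follows by absorption.

**ESTIMATE II.** For $\psi\in\widetilde W_2$, integration by parts gives

$$
(\psi,\Delta)=-\int_Q\psi_{xx}\int_U^{\tilde U}a_\varepsilon+\int_Q\psi\big(b_\varepsilon(\tilde U)-b_\varepsilon(U)\big)\tilde U_x^2-\int_Q\big(\psi\,b_\varepsilon(U)(U_x+\tilde U_x)\big)_x\,\tilde y.
$$

Each term is bounded by $C\|\psi\|_{\widetilde W_2}\|\tilde y\|$. Taking $\psi=S^*g$ with $\|g\|\le1$, we get $\|S\Delta\|\le C\|\tilde y\|$. The second inequality in (2.3) follows by absorption. ∎

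## Appendix B. Proof of Lemma 5.1

*Step 1: The best square wave.* Let $P_p$ be defined like $P_*$, but with period $p$. Put $k=\alpha_+\alpha_-/(\alpha_++\alpha_-)$ and $\theta=k/\alpha_+$, so that $\vartheta=\theta(1-\theta)$.

Each period consists of two parabolic pieces, of lengths $\theta p$ and $(1-\theta)p$. The derivative is piecewise linear with extreme values $\pm kp/2$, so $P_p'^2$ has mean $k^2p^2/12$.

Measured from the level of its inflection points, the function has mean $kp^2(2\theta-1)/12$ and mean square $k^2p^4(1-3\vartheta)/120$. Its variance is therefore $k^2p^4(1+2\vartheta)/720$. The mean of $\frac12P_p^2-mP_p'^2$ is thus

$$
e_p=k^2\Big(\frac{(1+2\vartheta)p^4}{1440}-\frac{mp^2}{12}\Big).
$$

It is minimal exactly at $p=p_*$, and $e_*<0$. Since $P_p$ is even about its extrema, its means over a monotone half-period are the same as over a period.

*Step 2: Comparison on monotone arcs.* We compare slopes at equal heights, as in Kolmogorov's comparison theorem and its asymmetric form in [6]. Put $\mathcal L=\frac12V^2-mV'^2+|e_*|$.

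An *arc* is a component of $\{V'\ne0\}$ with $V'=0$ at both ends. Let $(v_-,v_+)$ be the range of $V$ on an arc. Integrating $(V'^2/2)'=V'V''$ from either end gives

$$
V'^2\le2\min\{\alpha_-(V-v_-),\ \alpha_+(v_+-V)\}.
$$

There are unique $p$ and $v_0$ for which $P_p+v_0$ has range $[v_-,v_+]$. For that function, equality holds at every height. Hence

$$
\int_{\rm arc}\mathcal L\,ds=\int_{v_-}^{v_+}\Big(\frac{v^2/2+|e_*|}{|V'|}-m|V'|\Big)dv\ge\frac p2\Big(\frac{v_0^2}2+e_p-e_*\Big)\ge0,\tag{B.1}
$$

because the integrand is strictly decreasing in $|V'|$. The integral vanishes only if the arc is a monotone half-period of $P_*$.

On $\{V'=0\}$ we have $\mathcal L\ge|e_*|>0$. Therefore $\int\mathcal L\ge0$ between any two critical points of $V$. If equality holds, the critical set between them is null and all arcs are half-periods of $P_*$. In that case $V$ coincides there with a translate of $P_*$.

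*Step 3: Uniform bounds.* By (F3), extend $V$ admissibly to $(-L,N+L)$ so that both endpoints are critical. The total integral of $\mathcal L$ is at most a constant $C_2$, independent of $N$. By Step 2, the integral between any two critical points lies in $[0,C_2]$.

By (B.1), the number $p$ attached to an arc is bounded. So are $v_+-v_-$, $|V'|$ and $\int_{\rm arc}V'^2\,ds$. Since $\mathcal L\ge|e_*|-mV'^2$, every arc has length at most a constant $L_0$.

For $0\le s\le N-n$, let $\Gamma_s\subset[s-L_0,s+n+L_0]$ be the smallest interval with critical endpoints that contains $[s,s+n]$. Put $X(s)=\int_{\Gamma_s}\mathcal L$. The bounds on $X$ and $V'$ bound $V$ on $\Gamma_s$.

Values of $s$ spaced by $n+2L_0$ give nonoverlapping intervals $\Gamma_s$. Therefore

$$
\int_0^{N-n}X(s)\,ds\le C_2(n+2L_0).\tag{B.2}
$$

*Step 4: Compactness.* For every $\gamma>0$ there is $\gamma'>0$, independent of $N$, $V$ and the parameters, such that $X(s)\le\gamma'$ implies $D(-V''(s+\cdot))\le\gamma$.

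Otherwise, take a sequence of counterexamples with $X\to0$. Translate them so that $s=0$, and extend them by constants outside $\Gamma_0$. Along a subsequence, the parameters and the endpoints converge, and the functions converge in $C^1$ and weakly-$*$ in $W^{2,\infty}$.

The limit has critical endpoints and $\int\mathcal L=0$, so it is a translate of $P_*$ by Step 2. On $(0,n)$, the weak limit of $-V''$ thus takes only the extreme values $\alpha_+$ and $-\alpha_-$. The convergence is then strong in $L^1(0,n)$, which is a contradiction.

Since $D(-V''(s+\cdot))$ is bounded, (B.2) now gives

$$
\frac1N\int_0^{N-n}D\big(-V''(s+\cdot)\big)\,ds\le\gamma+\frac C{\gamma'N}.
$$

As $\gamma$ is arbitrary, the lemma follows. ∎
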